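# Thresholding Heavy-Tailed Rows for Sharp Bounds on Embedding $\ell_p^n$ into $\ell_1^m$

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrices with heavy-tailed entries embed $\ell_p^n$ into $\ell_1^m$ with distortion $1+\varepsilon$ and with $m$ proportional to $n$, by a theorem of Johnson and Schechtman. It has been known since 1990 that $m=O(n/\varepsilon^2)$ suffices, but to our knowledge no matching lower bound has been proved. We show that for all $0<r<p\le2$, every linear $(1+\varepsilon)$-embedding of $\ell_p^n$ into $\ell_r^m$ has $m\ge c_{p,r}\,n\min(\varepsilon^{-2},n)$. For $p<2$, the proof splits each row at a threshold into spikes and a bulk that acts like a Gaussian, as in Shin's compression of heavy-tailed weight matrices. The spikes form a sparse graph, which a correlated input detects. A separate argument treats $p=2$ and shows that the factor $\varepsilon^2$ in Dvoretzky's theorem for $\ell_1^m$ is optimal among all subspaces. For $n\ge\varepsilon^{-2}$, the result also removes the logarithmic loss from the best lower bound for general subspaces of $L_r$.

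## 1 Introduction

The *embedding dimension* of a normed space in $\ell_r$ is the number of linear measurements needed to reproduce its norm, up to a factor $1+\varepsilon$, as an $\ell_r$ norm. For the spaces $\ell_p^n$ and the target $\ell_1$, this number is linear in $n$. Figiel, Lindenstrauss and Milman [2] proved this for $p=2$. Johnson and Schechtman [3] proved it for $1<p<2$ with matrices modelled on $p$-stable variables. The bound $O(n/\varepsilon^2)$ is due to Gordon [4] and Schechtman [5] for $p=2$, and follows from Talagrand [6] for $1<p<2$. These constructions are random, and $\varepsilon^{-2}$ is the usual price of random sampling. The question is whether a carefully designed matrix can do better.

Lower bounds have come from three directions.

- **Fixed dimension.** Spherical harmonics give the exponent of $\varepsilon$ when $n$ is fixed [7, 8], with constants that depend on $n$.
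- **Restricted matrices.** Results on cut sparsifiers [9, 10] give $\Omega(n/\varepsilon^2)$ when the rows must be weighted edges of a graph. The dependence on $\varepsilon$ for random subspaces is studied in [11].
- **Counting bits.** Following Li, Wang and Woodruff [12], Li [13] recently showed that for $1\le r<2$ and $n\gtrsim\log(1/\varepsilon)$, *some* $n$-dimensional subspace of $L_r$ needs $\Omega\big(n/(\varepsilon^2\log^C(1/\varepsilon))\big)$ coordinates.

The last result is the closest to ours. It rests on the number of bits needed to describe a norm, so it does not apply to $\ell_p^n$, whose norm has a short description.

Our starting point is the decomposition that Shin [1] uses to compress heavy-tailed weight matrices, and credits to ideas in [14, 15]. Entries above a threshold are kept as a sparse matrix, and the remaining entries are treated as Gaussian. We apply this decomposition to an *arbitrary* embedding. A Gaussian bulk measures the $\ell_2$ norm of the input, and rows with one dominant entry measure its $\ell_r$ norm. Neither produces the $\ell_p$ norm, so many rows must have two spikes. This exposes a sparse graph inside a possibly dense matrix. We use only the decomposition from [1], and none of its estimates.

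The paper proceeds in four steps:

1. Recall the known upper bounds and normalize the embedding.
2. Threshold the rows and extract a graph of degree $O(m/n)$.
3. Use the graph to prove a sharp bound on the embedding dimension.
4. Discuss the Euclidean endpoint and the consequences for general subspaces, zonotopes and ReLU layers.

Full proofs are in the appendices.

## 2 Background and Problem Setup

Fix $0<r<p\le2$. Let $m_{p,r}(n,\varepsilon)$ be the least $m$ for which some $A\in\mathbb R^{m\times n}$ satisfies
$$\|x\|_p\le\|Ax\|_r\le(1+\varepsilon)\|x\|_p\qquad\text{for all }x\in\mathbb R^n.\tag{1}$$
The letters $c,C$ and the constants in $O(\cdot)$ depend only on $p$ and $r$, and may change from line to line.

**Theorem 1** (known upper bounds). *If $r\le1$ and $p<2$, then $m_{p,r}(n,\varepsilon)\le C(p,r,\varepsilon)\,n$ [3]. If $1<p\le2$ and $0<\varepsilon\le1$, then $m_{p,1}(n,\varepsilon)\le Cn/\varepsilon^2$ [4, 5, 6].*

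For the lower bound, fix $A$ satisfying (1) and delete its zero rows. We may replace $\varepsilon$ by $\max(\varepsilon,n^{-1/2})$. Since $A$ is injective, $m\ge n$, which settles every $\varepsilon$ bounded away from zero. We therefore assume
$$n^{-1/2}\le\varepsilon\le\varepsilon_0\tag{2}$$
for a small constant $\varepsilon_0=\varepsilon_0(p,r)$, and must prove $m\ge cn/\varepsilon^2$. Note that (2) forces $n$ to be large.

Let $a_i$ be the rows of $A$, and put
$$u_i=\frac{a_i}{\|a_i\|_2},\qquad w_i=\frac{\|a_i\|_2^r}{\sum_l\|a_l\|_2^r},\qquad f(x)=\sum_{i=1}^m w_i|\langle u_i,x\rangle|^r .$$
The *weight* of a set $I$ of rows is $w(I)=\sum_{i\in I}w_i$. Write
$$\rho=r/2,\qquad\beta=r/p,\qquad Z(x)=\frac1n\sum_j|x_j|^p .$$
Then $0<\rho\le\beta<1$, and $\rho<\beta$ exactly when $p<2$. By (1), there is $\lambda>0$ with
$$\lambda Z(x)^\beta\le f(x)\le(1+3\varepsilon)\lambda Z(x)^\beta .\tag{3}$$

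## 3 Thresholding Rows and Sparsity

### 3.1 Gaussian Inputs

Put $q_{ij}=u_{ij}^2$, so that each $q_i$ is a probability vector. If $x$ has independent centered Gaussian coordinates with variances $\sigma_j$, then $\langle u_i,x\rangle$ has variance $\langle q_i,\sigma\rangle$. The signs of the entries of $A$ disappear, and (3) becomes a comparison between
$$F(\sigma)=\sum_iw_i\langle q_i,\sigma\rangle^\rho\qquad\text{and}\qquad G(\sigma)=\Big(\frac1n\sum_j\sigma_j^{p/2}\Big)^\beta .$$

**Proposition 1.**

*(a) $|F(\sigma)-G(\sigma)|\le C\varepsilon$ for all $\sigma\in[1,2]^n$.*

*(b) $F(\mathbf 1_S)\le2(|S|/n)^\beta$ for all $S\subseteq[n]$, and $F(\mathbf 1_S)\ge\frac12(|S|/n)^\beta$ if $|S|\ge C$.*

Appendix A proves this with a second-moment estimate.

### 3.2 Spikes and Bulk

Given a threshold $\tau$, call the entry $(i,j)$ a *spike* if $q_{ij}>\tau$. The other entries form the *bulk*.

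Consider a Gaussian input supported on a random set of density $t$. The bulk of a row returns a Gaussian whose variance is almost proportional to $t$, so its contribution to $F$ scales like $t^\rho$. A single spike contributes at most $t$. By Proposition 1, the total must scale like $t^\beta$, and $\rho<\beta<1$ when $p<2$. This forces a second spike.

**Proposition 2.** *Let $p<2$. There are $\tau,\kappa>0$, depending only on $p$ and $r$, such that the rows with at least two spikes have weight at least $\kappa$.*

### 3.3 The Sparse Graph of Spikes

A row with two spikes defines an edge between two columns. These edges cannot concentrate on a few columns.

**Proposition 3.** *Let $p<2$. There are a set $J$ of columns, a set $I$ of rows with $w(I)\ge\kappa/8$, and a number $0<\Delta\le Cm/n$ with the following properties. Each $i\in I$ has a spike in a column $j(i)\in J$ and a spike in a column $k(i)\notin J$. Each column equals $j(i)$ for at most $\Delta$ rows $i\in I$.*

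Propositions 2 and 3 are proved in Appendix B.

## 4 A Bound on the Embedding Dimension

We test the embedding on two random variance profiles. They differ only in correlations along the edges of the graph.

> **Algorithm 1: Two variance profiles**
>
> 1. Let $\mathcal E=\{(j(i),k(i)):i\in I\}$. Define $B\in\mathbb R^{J\times J^c}$ by $B_{jk}=\Delta^{-1/2}$ on $\mathcal E$ and $B_{jk}=0$ elsewhere.
> 2. Draw independent standard Gaussian vectors $g,g'\in\mathbb R^{J^c}$.
> 3. Set $z^{(0)}=(Bg',g)$ and $z^{(1)}=(Bg,g)$ in $\mathbb R^J\times\mathbb R^{J^c}$.
> 4. Return $\sigma(z^{(0)})$ and $\sigma(z^{(1)})$, where $\sigma(z)_j=1+\Phi(z_j)$ and $\Phi$ is the standard normal distribution function.

The mean of $F$ changes by at least $c\Delta^{-1/2}$ between the two profiles, while the mean of $G$ changes much less if $m\ll n^2$. This gives the case $p<2$ of the main theorem.

**Theorem 2.** *Let $0<r<p\le2$. For all $n\ge1$ and $0<\varepsilon\le1$,*
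$$m_{p,r}(n,\varepsilon)\ \ge\ c\,n\min(\varepsilon^{-2},n).$$
*If $r\le1$, then also $m_{p,r}(n,\varepsilon)\le Cn/\varepsilon^2$. Hence, for all exponents covered by the Johnson–Schechtman theorem and at the endpoint $p=2$,*
$$m_{p,r}(n,\varepsilon)=\Theta(n/\varepsilon^2)\qquad\text{whenever } n\ge\varepsilon^{-2}.$$

The lower bound is proved in Appendix C for $p<2$ and in Appendix D for $p=2$. The upper bound is proved in Appendix E.

**Remark 1.** The lower bound is the contribution of this paper. The upper bound is known for $r=1$, and recent work such as [16] gives linear-size discretizations of general subspaces when $r<1$. We include a short direct proof and claim no novelty for it. For $1<r<2$, our lower bound matches the bound $O_r(n/\varepsilon^2)$ of Dai and Kosov for general subspaces of $L_r$, as reported in [13].

**Remark 2.** The gain $\Delta^{-1/2}$ is the one in Alon's bound on edge expansion [9], and similar correlated vectors appear in lower bounds for Max-Cut [17]. The comparison uses Slepian's interpolation [18]. It applies to a dense matrix because every mixed second derivative of $F$ has the same sign, so the bulk cannot cancel the spikes.

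**Remark 3.** Some relation between $n$ and $\varepsilon$ is necessary. For $n=2$ and $r=1$, approximation by polygons gives $m=O(\varepsilon^{-1/2})$. We do not claim that $n\ge\varepsilon^{-2}$ is the widest range in which $n/\varepsilon^2$ is the true order.

## 5 Discussion and Analysis

### 5.1 Euclidean Sections

For $p=2$ the rows need not have spikes. Appendix D therefore varies the full covariance matrix of the input. The role of the graph is taken by the tensor $\sum_iw_iu_i^{\otimes4}$, restricted to a suitable subspace of dimension at least $n/2$. Its Frobenius norm is at least $c/\sqrt m$, by a positivity argument of the kind used in [7]. We show that it is at most $C\varepsilon/\sqrt n$.

It follows that every subspace of $\ell_1^m$ within Banach–Mazur distance $1+\varepsilon$ of a Euclidean space has dimension at most $C\max(\varepsilon^2m,\sqrt m)$. For $m^{-1/4}\le\varepsilon\le1$, random sections [4, 5] are therefore optimal up to a constant factor.

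### 5.2 General Subspaces of $L_r$

The space $\ell_p^n$ is isometric to a subspace of $L_r$. So for every $0<r<2$ and $n\ge\varepsilon^{-2}$, some $n$-dimensional subspace of $L_r$ needs $\Omega_r(n/\varepsilon^2)$ coordinates. In this range, this removes the factor $\log^C(1/\varepsilon)$ from [13]. The bound in [13] also covers smaller $n$.

### 5.3 Zonotopes and ReLU Layers

The function $\|Ax\|_1$ is the support function of a sum of $m$ segments. Thus, for fixed $2\le p'<\infty$ and $n\ge\varepsilon^{-2}$, approximating the unit ball of $\ell_{p'}^n$ within a factor $1+\varepsilon$ takes $\Theta(n/\varepsilon^2)$ segments.

The theorem also limits network compression. A bias-free ReLU layer with nonnegative output weights computes $h(x)=\sum_{i\le m}\max(\langle a_i,x\rangle,0)$, and $h(x)+h(-x)=\|Ax\|_1$. If $h$ approximates $\|x\|_p$ within a factor $1+\varepsilon$, with $1<p\le2$ and $n\ge\varepsilon^{-2}$, then its width is at least $cn/\varepsilon^2$.

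## 6 Conclusion and Future Work

Thresholding the rows of an arbitrary embedding reveals a sparse graph, and that graph determines the dependence on $\varepsilon$ in the Johnson–Schechtman theorem. The same order $n/\varepsilon^2$ holds for Euclidean space.

Three questions remain. The first is the range $\varepsilon\ll n^{-1/2}$, where hypergraphs built from three or more spikes may help. The second is the dependence of the constants on $p$ and $r$. The third is whether signed output weights allow narrower networks, since both lower-bound proofs use $w_i\ge0$.

## A Gaussian Inputs

For $z\ge0$ we have $z^\beta\ge1+\beta(z-1)-(z-1)^2$. This follows from Taylor's theorem for $z\ge1$ and from the binomial series for $z\le1$. Together with Jensen's inequality, it shows that a random variable $Z\ge0$ with mean $\mu>0$ satisfies
$$\mu^\beta\big(1-\operatorname{Var}(Z)/\mu^2\big)\le\mathbb EZ^\beta\le\mu^\beta .\tag{4}$$

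*Proof of Proposition 1.* Let $g$ be a standard Gaussian vector, $\gamma_s=\mathbb E|g_1|^s$, and $x_j=\sqrt{\sigma_j}\,g_j$. Then
$$\mathbb Ef(x)=\gamma_rF(\sigma),\qquad(\mathbb EZ(x))^\beta=\gamma_p^\beta G(\sigma),\qquad\frac{\operatorname{Var}Z(x)}{(\mathbb EZ(x))^2}\le C\frac{\sum_j\sigma_j^p}{(\sum_j\sigma_j^{p/2})^2}.$$
The last expression is at most $C/n$ on $[1,2]^n$, and at most $C/|S|$ for $\sigma=\mathbf 1_S$.

Take expectations in (3) and apply (4). At $\sigma=(1,\dots,1)$ we have $F=G=1$. Since $1/n\le\varepsilon$, this gives
$$\lambda\gamma_p^\beta/\gamma_r=1+O(\varepsilon).\tag{5}$$
The same computation for $\sigma\in[1,2]^n$, where $G\le2$, gives (a). For $\sigma=\mathbf 1_S$, where $G=(|S|/n)^\beta$, it gives (b) once $\varepsilon_0$ is small. ∎

## B Sparsity

*Proof of Proposition 2.* Let $j(i)$ be the position of a largest entry of $q_i$, and let $b_i=1-q_{i,j(i)}$. Let $S$ contain each column independently with probability $t$, and set
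$$Y_i=\sum_{j\in S,\ j\ne j(i)}q_{ij}.$$
Then $\mathbb EY_i=tb_i$.

*One entry is not enough.* Subadditivity and concavity of $y\mapsto y^\rho$ give
$$\mathbb EF(\mathbf 1_S)\le t+\sum_iw_i(tb_i)^\rho\le t+\sum_iw_ib_i^\rho .$$
Take $t=t_1$, a constant with $t_1\le t_1^\beta/16$. This is possible because $\beta<1$. Since $n$ is large, $|S|\ge t_1n/2\ge C$ with probability at least $1/2$. Proposition 1(b) then gives $\mathbb EF(\mathbf 1_S)\ge t_1^\beta/8$. Hence
$$\sum_iw_ib_i^\rho\ge2\kappa,\qquad\text{where }\kappa=t_1^\beta/32.\tag{6}$$

*The bulk carries little of this sum.* Let $I_0$ be the set of rows with at most one spike. For $i\in I_0$, every $q_{ij}$ with $j\ne j(i)$ is at most $\tau$, so $\operatorname{Var}Y_i\le t\tau$. Therefore
$$\mathbb EY_i^\rho\ge(tb_i)^\rho-\mathbb E|Y_i-tb_i|^\rho\ge(tb_i)^\rho-(t\tau)^{\rho/2}.$$
On the other hand, Proposition 1(b) and Jensen's inequality give $\sum_iw_i\mathbb EY_i^\rho\le\mathbb EF(\mathbf 1_S)\le2t^\beta$. So for every $t\in(0,1)$,
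$$\sum_{i\in I_0}w_ib_i^\rho\le2t^{\beta-\rho}+(\tau/t)^{\rho/2}.$$
Since $\beta>\rho$, we can choose first $t$ and then $\tau$ to make the right side at most $\kappa$. As $b_i\le1$, (6) shows that the rows outside $I_0$ have weight at least $\kappa$. ∎

*Proof of Proposition 3.* For each row with at least two spikes, choose distinct spike columns $j(i)$ and $k(i)$. For a uniformly random $J\subseteq[n]$, the event $\{j(i)\in J,\ k(i)\notin J\}$ has probability $1/4$. Fix $J$ for which the set $I_1$ of rows satisfying this event has weight at least $\kappa/4$.

Choose a constant $\delta>0$ with $2\tau^{-\rho}\delta^\beta\le\kappa/8$, and put $\Delta=m/(\delta n)$. Let $S$ be the set of columns that equal $j(i)$ for more than $\Delta$ rows of $I_1$. Then $|S|\le\delta n$.

A row with a spike in $S$ contributes at least $w_i\tau^\rho$ to $F(\mathbf 1_S)$. By Proposition 1(b), such rows have total weight at most $2\tau^{-\rho}\delta^\beta\le\kappa/8$. Removing them from $I_1$ leaves the required set $I$. ∎

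## C Proof of the Lower Bound for $p<2$

Use the notation of Algorithm 1, and let
$$H(z)=G(\sigma(z))-F(\sigma(z)).$$
This function is smooth, with bounded first and second derivatives. Proposition 1(a) gives $|H|\le C\varepsilon$.

For $s\in[0,1]$, let $z^{(s)}$ be a centered Gaussian vector with covariance
$$\begin{pmatrix}BB^T&sB\\ sB^T&\mathrm{Id}\end{pmatrix}.$$
This interpolates linearly between the covariances of $z^{(0)}$ and $z^{(1)}$. Only the off-diagonal blocks change, so Gaussian integration by parts gives
$$\mathbb EH(z^{(1)})-\mathbb EH(z^{(0)})=\Delta^{-1/2}\int_0^1\sum_{(j,k)\in\mathcal E}\mathbb E\,\partial_j\partial_kH(z^{(s)})\,ds.\tag{7}$$

For $j\ne k$,
$$\partial_j\partial_kH(z)=\Phi'(z_j)\Phi'(z_k)\,(\partial_j\partial_kG-\partial_j\partial_kF)(\sigma(z)).$$
On $[1,2]^n$, direct differentiation gives $|\partial_j\partial_kG|\le n^{-2}$ and
$$-\partial_j\partial_kF=\rho(1-\rho)\sum_iw_iq_{ij}q_{ik}\langle q_i,\sigma\rangle^{\rho-2}\ge\frac{\rho(1-\rho)}4\sum_iw_iq_{ij}q_{ik}.$$

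Each row of $B$ has at most $\Delta$ nonzero entries, so each coordinate of $z^{(s)}$ has variance at most $1$. By Jensen's inequality,
$$\frac1{2\pi e}\le\mathbb E\,\Phi'(z^{(s)}_j)\Phi'(z^{(s)}_k)\le1.$$

We have $|\mathcal E|\le m$, and Proposition 3 gives
$$\sum_{(j,k)\in\mathcal E}\sum_iw_iq_{ij}q_{ik}\ge\tau^2w(I)\ge\tau^2\kappa/8 .$$
Substituting these bounds into (7) yields, for a constant $c_1>0$,
$$C\varepsilon\ge\Delta^{-1/2}\big(c_1-m/n^2\big).$$

If $m\ge c_1n^2/2$, then $m\ge cn/\varepsilon^2$ by (2). Otherwise $\Delta\ge c/\varepsilon^2$, and $\Delta\le Cm/n$ gives the same conclusion. ∎

## D Proof of the Lower Bound for $p=2$

Here $\beta=\rho$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and trace norms. We use one external theorem.

**Noncommutative little Grothendieck inequality** [19, 20]. *Let $L$ be a linear map from the complex $n\times n$ matrices, with the operator norm, to a Hilbert space. There are positive semidefinite matrices $D_1,D_2$ of trace one such that, for all $U$,*
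$$\|L(U)\|^2\le\|L\|^2\big(\operatorname{tr}(D_1U^*U)+\operatorname{tr}(D_2UU^*)\big).$$

### D.1 Perturbing the Covariance

For $0<r<2$ there is $c_r>0$ with $|a|^r=c_r\int_0^\infty(1-\cos a\xi)\,\xi^{-1-r}d\xi$. Hence
$$\phi(a,v):=\mathbb E|a+\sqrt v\,g_1|^r=c_r\int_0^\infty\big(1-e^{-v\xi^2/2}\cos a\xi\big)\,\xi^{-1-r}d\xi .$$
Define
$$\psi(a)=\partial_v\phi(a,1)=\int_0^\infty\cos(a\xi)\,\nu(d\xi),\qquad\nu(d\xi)=\tfrac12c_r\,e^{-\xi^2/2}\xi^{1-r}d\xi .$$
The positive measure $\nu$ is finite and has all moments. The integral formula also gives $|\partial_v^2\phi(a,v)|\le C$ for all $a$ and all $v\ge1/2$.

For a matrix $U$, put $L_i(U)=u_i^TUu_i-\operatorname{tr}(U)/n$.

**Lemma 1.** *For every real symmetric $U$ and every $y\in\mathbb R^n$,*
$$\sum_iw_iL_i(U)^2\le C\varepsilon\|U\|^2,\tag{8}$$
$$\Big|\sum_iw_i\psi(\langle u_i,y\rangle)L_i(U)\Big|\le C\varepsilon\big(1+\|y\|_2^2/n\big)\|U\|.\tag{9}$$

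*Proof.* By homogeneity, assume $\|U\|=1/4$. Let $U^\circ=U-(\operatorname{tr}U/n)\,\mathrm{Id}$, so that $\|U^\circ\|\le1/2$ and $L_i(U)=u_i^TU^\circ u_i$. Let
$$x=y+(\mathrm{Id}+U^\circ)^{1/2}g.$$
Then $Z(x)$ has mean $\mu=1+\|y\|_2^2/n$ and variance at most $6\mu/n$. By (3), (4) and (5),
$$\sum_iw_i\,\phi\big(\langle u_i,y\rangle,1+L_i(U)\big)=\mathbb Ef(x)=\gamma_r\mu^\rho+O(\varepsilon\mu).\tag{10}$$
This also holds with $U$ replaced by $-U$ or by $0$.

Take $y=0$ and add (10) for $U$ and $-U$. Since $\phi(0,v)=\gamma_rv^\rho$ and
$$2-(1+h)^\rho-(1-h)^\rho\ge\rho(1-\rho)h^2\qquad(|h|\le1),$$
we obtain (8).

For general $y$, subtract (10) for $0$ from (10) for $U$, and expand to first order in $v$. The remainder is at most $C\sum_iw_iL_i(U)^2$, which is $O(\varepsilon)$ by (8). This proves (9). ∎

### D.2 The Fourth Cumulant

Apply the Grothendieck inequality to $L=(L_i)_i$, with values in $L_2(w)$. The vector $L(U)$ depends only on the symmetric parts of $\operatorname{Re}U$ and $\operatorname{Im}U$, and each of these has norm at most $\|U\|$. So (8) gives $\|L\|^2\le C\varepsilon$.

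Put $D=\operatorname{Re}(D_1+D_2)/2$, a real positive semidefinite matrix of trace one. For real symmetric $U$,
$$\sum_iw_iL_i(U)^2\le C\varepsilon\operatorname{tr}(DU^2).\tag{11}$$
The matrix $D+\sum_iw_iu_iu_i^T$ has trace $2$. Let $E_0$ be the span of its eigenvectors with eigenvalue at most $8/n$. Then $\dim E_0\ge3n/4$.

For a subspace $E\subseteq E_0$, let $v_i$ be the orthogonal projection of $u_i$ onto $E$. In an orthonormal basis of $E$, define
$$\Sigma=\sum_iw_iv_iv_i^T,\qquad T_E=\sum_iw_iv_i^{\otimes4},$$
$$(K_E)_{abcd}=(T_E)_{abcd}-\Sigma_{ab}\Sigma_{cd}-\Sigma_{ac}\Sigma_{bd}-\Sigma_{ad}\Sigma_{bc}.$$
The tensor $K_E$ is symmetric, and its restriction to a subspace $E'\subseteq E$ is $K_{E'}$. Also define
$$t(E)=\|K_E\|_F,\qquad(R_E)_{aa'}=\sum_{b,c,d}(K_E)_{abcd}(K_E)_{a'bcd}.$$
Thus $R_E$ is positive semidefinite with trace $t(E)^2$.

Since $\|\Sigma\|\le8/n$ and $\operatorname{tr}\Sigma\le1$,
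$$\|\Sigma\|_F^2\le8/n,\qquad\|T_E-K_E\|_F\le24/n.\tag{12}$$

Let $\widehat K_E$ be $K_E$ viewed as a symmetric matrix with rows $(a,b)$ and columns $(c,d)$. It annihilates antisymmetric matrices. For a symmetric matrix $U$ supported on $E$,
$$\langle U,\widehat K_EU\rangle=\operatorname{Var}_{i\sim w}(u_i^TUu_i)-2\operatorname{tr}(U\Sigma U\Sigma).$$
The variance is at most $\sum_iw_iL_i(U)^2$, which is at most $C\varepsilon\|U\|_F^2/n$ by (11). The trace term has absolute value at most $128\|U\|_F^2/n^2$. Therefore
$$\|\widehat K_E\|\le C\varepsilon/n.\tag{13}$$

**Lemma 2.** *There are constants $C_1,C_2$ such that every subspace $E\subseteq E_0$ with $t(E)\ge C_1\varepsilon/\sqrt n$ satisfies*
$$t(E)^2\le C_2\,\varepsilon\,\|R_E\|^{1/2}.$$

*Proof.* Drop the subscript $E$ and write $t=t(E)$. By (2), $1/n\le\varepsilon/\sqrt n\le t/C_1$. So (12) gives $\|T-K\|_F\le24t/C_1$. For large $C_1$, it follows that $t/2\le\|T\|_F\le2t$.

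Let $y,y'$ be independent standard Gaussian vectors in $E$. Define
$$\Psi_i=\psi(\langle v_i,y-y'\rangle)-\psi(\langle v_i,y+y'\rangle)=2\int\sin(\xi\langle v_i,y\rangle)\sin(\xi\langle v_i,y'\rangle)\,\nu(d\xi).$$
Consider the random symmetric matrices
$$M=\sum_iw_i\Psi_iv_iv_i^T,\qquad X=K[y,y'],\quad\text{where }K[y,y']_{cd}=\sum_{a,b}K_{abcd}\,y_ay'_b .$$
We bound $\mathbb E\langle M,X\rangle$ from below and from above.

*Second moments.* For centered jointly Gaussian $P,Q$,
$$\mathbb E\sin P\sin Q=e^{-(\mathbb EP^2+\mathbb EQ^2)/2}\sinh(\mathbb EPQ),\qquad\mathbb E\,Q\sin P=e^{-\mathbb EP^2/2}\,\mathbb EPQ .$$
The first quantity has absolute value at most $|\mathbb EPQ|$. Since $\|v_i\|_2\le1$, we get
$$0\le\mathbb E\Psi_i\Psi_l\le C\langle v_i,v_l\rangle^2,\qquad\mathbb E\,\Psi_i\langle v_l,y\rangle\langle v_l,y'\rangle\ge c\langle v_i,v_l\rangle^2.\tag{14}$$
Because $\|T\|_F^2=\sum_{i,l}w_iw_l\langle v_i,v_l\rangle^4$, these inequalities give
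$$\mathbb E\|M\|_F^2\le Ct^2,\qquad\mathbb E\langle M,T[y,y']\rangle\ge ct^2.$$
Moreover, $\mathbb E\|X-T[y,y']\|_F^2=\|K-T\|_F^2\le(24t/C_1)^2$. For large $C_1$, Cauchy–Schwarz therefore gives
$$\mathbb E\langle M,X\rangle\ge ct^2.\tag{15}$$

*The trace norm of $M$.* For symmetric $U$ supported on $E$ with $\|U\|\le1$,
$$\langle M,U\rangle=\sum_iw_i\Psi_iL_i(U)+\frac{\operatorname{tr}U}n\sum_iw_i\Psi_i .$$
We have $\langle v_i,y\pm y'\rangle=\langle u_i,y\pm y'\rangle$. Applying (9) at $y\pm y'$ and taking the supremum over $U$ gives
$$\|M\|_*\le C\varepsilon\Big(1+\frac{\|y\|_2^2+\|y'\|_2^2}n\Big)+\Big|\sum_iw_i\Psi_i\Big| .$$
By (14), (12) and (2), the last term has second moment at most $C\|\Sigma\|_F^2\le C\varepsilon^2$. Thus
$$\mathbb E\|M\|_*\le C\varepsilon.\tag{16}$$

*The fourth moment of $X$.* For a Gaussian series $Q=\sum_ag_aQ_a$ of real matrices, Wick's formula gives
$$\mathbb E\operatorname{tr}(QQ^T)^2\le2\operatorname{tr}\Big(\sum_aQ_aQ_a^T\Big)^2+\operatorname{tr}\Big(\sum_aQ_a^TQ_a\Big)^2.\tag{17}$$
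Here the crossing pairing is bounded using $\operatorname{tr}\big((Q_b^TQ_a)^2\big)\le\|Q_b^TQ_a\|_F^2$.

Conditionally on $y$, the matrix $X$ is a Gaussian series in $y'$ with symmetric coefficients. So (17) gives
$$\mathbb E_{y'}\operatorname{tr}X^4\le3\operatorname{tr}(QQ^T)^2,\qquad\text{where }Q_{c,(b,d)}=\sum_ay_aK_{abcd}.$$
This $Q$ is a Gaussian series in $y$, with $\sum_aQ_aQ_a^T=R$ and $\sum_aQ_a^TQ_a=\widehat K^2$. A second use of (17) gives
$$\mathbb E\operatorname{tr}X^4\le6\operatorname{tr}R^2+3\operatorname{tr}\widehat K^4\le t^2\big(6\|R\|+3\|\widehat K\|^2\big)\le Ct^2\|R\|.\tag{18}$$
The last step uses (13) and $\varepsilon^2/n^2\le t^2/n\le\|R\|$.

*Thresholding the spectrum.* For $\theta>0$, write $X=X_1+X_2$, where $X_1$ keeps the eigenvalues of absolute value at most $\theta$. Then $\|X_1\|\le\theta$ and $\|X_2\|_F^2\le\theta^{-2}\operatorname{tr}X^4$. By (15), (16) and (18),
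$$ct^2\le\theta\,\mathbb E\|M\|_*+\big(\mathbb E\|M\|_F^2\;\mathbb E\|X_2\|_F^2\big)^{1/2}\le C\varepsilon\theta+Ct^2\|R\|^{1/2}/\theta .$$
Take $\theta$ to be a large constant times $\|R\|^{1/2}$, and absorb the last term into the left side. ∎

### D.3 Removing Heavy Directions

Let $C_3=\max(2C_1,20C_2)$. Suppose $E\subseteq E_0$ has $t=t(E)\ge C_3\varepsilon/\sqrt n$, and set
$$k=(5C_2\varepsilon/t)^2\le n/16.$$
Let $E'\subseteq E$ be spanned by the eigenvectors of $R_E$ with eigenvalue at most $t^2/k$. Since $\operatorname{tr}R_E=t^2$, its codimension in $E$ is at most $k$. Restriction decreases Frobenius norms, so $e^TR_{E'}e\le e^TR_Ee$ for $e\in E'$. Hence $\|R_{E'}\|\le t^2/k$.

We claim that $t(E')\le t/2$. Otherwise Lemma 2 applies to $E'$ and gives
$$t^2/4<t(E')^2\le C_2\varepsilon t/\sqrt k=t^2/5,$$
which is false.

Start from $E_0$ and repeat this step until $t(E)<C_3\varepsilon/\sqrt n$. Each value of $k$ is at least four times the previous one, and all are at most $n/16$. So at most $n/12$ dimensions are removed in total. The final subspace $E$ has $\dim E\ge n/2$. By (12) and (2),
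$$\|T_E\|_F\le C\varepsilon/\sqrt n.\tag{19}$$

For a standard Gaussian vector $y$ in $E$, (3), (4) and (5) give
$$\gamma_r\sum_iw_i\|v_i\|_2^r=\mathbb Ef(y)\ge c.$$
By Jensen's inequality, $\sum_iw_i\|v_i\|_2^4\ge c$. Keeping only the diagonal terms and applying Cauchy–Schwarz,
$$\|T_E\|_F^2=\sum_{i,l}w_iw_l\langle v_i,v_l\rangle^4\ge\sum_iw_i^2\|v_i\|_2^8\ge\frac1m\Big(\sum_iw_i\|v_i\|_2^4\Big)^2\ge\frac cm.$$
Comparison with (19) gives $m\ge cn/\varepsilon^2$. ∎

## E Proof of the Upper Bound

Let $r\le1$. Assumption (2) is not used here. The proof is a change of density followed by chaining.

Put $s=2r$ if $2r>p$, and $s=2$ otherwise. Then $\max(p,2r)\le s\le2$, and $s>p$ unless $p=2$. Moreover,
$$\theta:=r(1-p/s)<p/2.$$

**The rows.** Let $W$ have independent standard symmetric $p$-stable coordinates. For $p<2$, splitting the coordinates at the threshold $n^{1/p}$ gives
$$\mathbb E\|W\|_s^r\le\big(n\,\mathbb E|W_1|^s\mathbf 1_{|W_1|\le n^{1/p}}\big)^{r/s}+n\,\mathbb E|W_1|^r\mathbf 1_{|W_1|>n^{1/p}}\le Cn^{r/p}.$$
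For $p=2$, the same bound follows from Jensen's inequality.

Let $Y=n^{1/p}W/\|W\|_s$, where the law of $W$ is reweighted by the density $\|W\|_s^r/\mathbb E\|W\|_s^r$. By stability,
$$\mathbb E|\langle Y,x\rangle|^r=\lambda_n\|x\|_p^r\qquad\text{with }\lambda_n\ge c.$$
The law of $Y$ is invariant under permutations and sign changes of the coordinates, and $\|Y\|_s=n^{1/p}$.

**Moments.** Suppose $\|z\|_p\le1$ and $\|z\|_\infty\le dn^{-1/p}$. The variable $V=\|(Y_jz_j)_j\|_s$ satisfies
$$V\le d,\qquad\mathbb EV^s=n^{s/p-1}\|z\|_s^s\le d^{s-p}.$$
Hence $\mathbb EV^{2r}\le a(d)^2$, where $a(d)=\min(d^r,d^\theta)$. Apply Khintchine's inequality conditionally on $(|Y_j|)_j$. For integers $k\ge2$, it gives
$$\mathbb E|\langle Y,z\rangle|^{rk}\le k^{k/2}\,\mathbb EV^{rk}\le k!\,a(d)^2\,d^{r(k-2)}.\tag{20}$$

**Nets.** For $\|x\|_p\le1$ and $\ell\ge-1$, let $\pi_\ell x$ round each coordinate toward zero to a multiple of $2^{-\ell}$. Then $\pi_{-1}x=0$, and $\pi_\ell x$ determines $\pi_{\ell-1}x$. For $\ell\ge0$, the increment $z=\pi_\ell x-\pi_{\ell-1}x$ satisfies the hypotheses of (20) with $d=d_\ell=2^{-\ell}n^{1/p}$.

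The integer vector $2^\ell\pi_\ell x$ satisfies $\|2^\ell\pi_\ell x\|_p^p\le nd^{-p}$. For every $\eta>0$, the number of such vectors is at most
$$e^{\eta nd^{-p}}\Big(\sum_{b\in\mathbb Z}e^{-\eta|b|^p}\Big)^n.$$
Take $\eta=1+p\log d$ if $d\ge1$, and $\eta=d^p$ if $d<1$. This shows that $\pi_\ell x$ takes at most $e^{H_\ell}$ values, where
$$H_\ell=\begin{cases}Cnd_\ell^{-p}\log(2d_\ell),&d_\ell\ge1,\\ Cn\log(2/d_\ell),&d_\ell<1.\end{cases}$$

**Chaining.** Let $Y^{(1)},\dots,Y^{(m)}$ be independent copies of $Y$, and put
$$\mathcal D(x)=\frac1m\sum_i|\langle Y^{(i)},x\rangle|^r-\lambda_n\|x\|_p^r .$$
Since $r\le1$, we have $\big||b|^r-|b'|^r\big|\le|b-b'|^r$. So (20) is Bernstein's moment condition for the increments of $\mathcal D$. The corresponding maximal inequality [21, Theorem 2.10 and Corollary 2.6] gives
$$\mathbb E\sup_{\|x\|_p\le1}|\mathcal D(x)|\le C\sum_{\ell\ge0}\Big(a(d_\ell)\sqrt{H_\ell/m}+d_\ell^rH_\ell/m\Big)\le C\big(\sqrt{n/m}+n/m\big).$$
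The terms with $d_\ell\ge1$ are summable because $\theta<p/2$ and $r<p$. The terms with $d_\ell<1$ are summable because $r>0$.

Take $m=\lceil C'n/\varepsilon^2\rceil$ with $C'$ large. Some outcome then has $\sup|\mathcal D|\le\lambda_nr\varepsilon/8$. The matrix with rows $Y^{(i)}$ has distortion at most
$$\Big(\frac{1+r\varepsilon/8}{1-r\varepsilon/8}\Big)^{1/r}\le1+\varepsilon,$$
so a scalar multiple of it satisfies (1). This completes the proof of Theorem 2. ∎
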